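\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newtheorem{definiti}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kc}{\kappa_{\mathrm{can}}}
\newcommand{\kr}{\kappa_{\mathrm{rhs}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}

\title{Objective perturbations and calmness of linear\\ semi-infinite programs without a Slater point}
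\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
C\'anovas, Kruger, L\'opez, Parra and Th\'era conjectured that the calmness modulus of the argmin mapping of a linear semi-infinite program is unchanged when the objective is perturbed along with the right-hand side. We show that this fails in the absence of a Slater point. Every compact convex set with empty interior which is not polyhedral at a given point is the optimal set of programs whose two moduli at that point have an arbitrarily large ratio. No other compact convex set admits a gap. We also give an explicit program in $\R^4$ whose argmin mapping is calm under right-hand side perturbations, with a global constant, but is not H\"older calm of any order when the objective varies too. The dimensions are optimal: the moduli always coincide in $\R^p$ if and only if $p\le2$, and the two calmness properties are always equivalent if and only if $p\le 3$. For constraints with nonzero coefficient vectors, the thresholds are $3$ and $4$.
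\end{abstract}

\section{Introduction}

This paper deals with the parameterized problem
\begin{equation}\label{P}
\begin{array}{rll}
P(c,b): & \text{minimize} & \ip{c}{x}\\
& \text{subject to} & \ip{a_t}{x}\le b_t,\quad t\in T,
\end{array}
\end{equation}
in the variable $x\in\R^p$. The index set $T$ is a nonempty compact Hausdorff space, the continuous function $t\mapsto a_t\in\R^p$ is fixed, and $(c,b)$ ranges over $\R^p\times C(T,\R)$. Given a norm $\|\cdot\|$ on $\R^p$ with dual norm $\|\cdot\|_*$, we measure parameters by
\[
\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}.
\]
The \emph{argmin mapping} $\cS$ assigns to $(c,b)$ the optimal set of $P(c,b)$. For a nominal parameter $(\bar c,\bar b)$ we write $\cS_{\bar c}(b):=\cS(\bar c,b)$ and $Z:=\cS(\bar c,\bar b)$, and we fix $\bar x\in Z$.

\begin{definiti}
Let $S$ be a set-valued mapping between metric spaces and let $\bar x\in S(\bar y)$. The \emph{calmness modulus} $\clm S(\bar y,\bar x)$ is the infimum of the constants $\kappa\ge0$ such that $d(x,S(\bar y))\le\kappa\, d(y,\bar y)$ for all $(y,x)\in\gph S$ in some neighborhood of $(\bar y,\bar x)$. The mapping is \emph{calm} at $(\bar y,\bar x)$ if the modulus is finite.
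\end{definiti}

We compare the moduli under right-hand side perturbations and under canonical perturbations (those of both $c$ and $b$):
\[
\kr:=\clm\cS_{\bar c}(\bar b,\bar x)\ \le\ \kc:=\clm\cS((\bar c,\bar b),\bar x).
\]
Under the Slater condition, C\'anovas, Hantoute, Parra and Toledo \cite{CHPT} proved that one of them is finite if and only if the other is. C\'anovas, Kruger, L\'opez, Parra and Th\'era \cite[Theorem 7]{CKLPT} proved that
\begin{equation}\label{conj}
\kc=\kr
\end{equation}
when $T$ is finite, assuming neither a Slater point nor a unique solution. They conjectured \eqref{conj} for semi-infinite programs \cite[Section 6]{CKLPT}. The conjecture is stated there without hypotheses, although the example that supports it has a Slater point.

Subsequent work has gone in several directions. Klatte and Kummer \cite{KK} carried the sufficient condition for calmness in \cite{CHPT} over to general parametric problems and showed that it need not be necessary there. Calmness moduli for finitely many constraints were analyzed further in \cite{CHLP}. H\"older and more general rates for convex semi-infinite programs are treated in \cite{KLYZ,CK}, and the passage from local to semilocal constants in \cite{CCP,Cam}. We know of no earlier counterexample to \eqref{conj}, nor of a problem \eqref{P} for which $\cS_{\bar c}$ is calm and $\cS$ is not.

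Our purpose is to construct such examples and to show that they are optimal. A convex set is called \emph{polyhedral at} one of its points if it agrees with a polyhedron in a neighborhood of that point. The main results are the following.

\begin{itemize}
\item If a compact convex set has empty interior and is not polyhedral at $\bar x$, then it is the optimal set of programs with $\kr\le1$ and $\kc$ as large as we wish (Theorem~\ref{Th_gap}). For every other compact optimal set, \eqref{conj} holds (Corollary~\ref{Cor_sets}).
\item There is a program in $\R^4$ with $\kr\le10$ and $\kc=\infty$. Its data can be chosen so that $\cS$ violates any prescribed rate of continuity (Theorem~\ref{Th_loss}).
\item The smallest dimensions $p$ in which these phenomena occur are as follows (Corollary~\ref{Cor_dim}).
\end{itemize}
\begin{center}
\begin{tabular}{l|cc}
 & arbitrary $a_t$ & $a_t\ne0$ for all $t$\\ \hline
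$\kr<\kc$ & $3$ & $4$\\
$\kr<\kc=\infty$ & $4$ & $5$
\end{tabular}
\end{center}
None of the examples has a Slater point. This cannot be avoided, because \eqref{conj} is true when such a point exists (Theorem~\ref{Th_equal}).

Both constructions use constraints with very small coefficients. A tiny change of the right-hand side makes such a constraint active, and its normal can then enter the optimality conditions with a large multiplier. We place these normals so that certain points far from $Z$ become optimal for objectives very close to $\bar c$. The main work is to ensure that no point so far from $Z$ becomes optimal for $\bar c$ itself.

The paper is organized as follows. Section 2 fixes the notation and describes which points a perturbation of a given size can make optimal. Sections 3 and 4 contain the two constructions. Section 5 gives the upper bounds needed to show that they are sharp, and Section 6 draws the resulting characterizations. Section 7 contains some final comments.

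\section{Preliminaries}

The symbols $\inte$, $\bd$, $\cl$, $\co$ and $\cone$ denote interior, boundary, closure, convex hull and convex conical hull, with $\cone\emptyset=\{0\}$. The Euclidean norm is $|\cdot|$, and $[\alpha]_+:=\max\{\alpha,0\}$. The feasible set of $P(c,b)$ is $\cF(b)$. We define the \emph{residuals} and their maximum by
\[
g_t(x):=\ip{a_t}{x}-\bar b_t,\qquad g(x):=\max_{t\in T}g_t(x).
\]
The \emph{Slater condition} means that $g$ is negative somewhere. The \emph{KKT condition} at $x\in\cF(\bar b)$ means that $-\bar c\in\cone\{a_t\mid g_t(x)=0\}$. Following \cite{CHPT,CKLPT}, we use the supremum functions
\[
\bar f(x):=\max\{\ip{\bar c}{x-\bar x},\,g(x)\},\qquad
f_D(x):=\max\{0;\ g(x);\ -g_t(x),\ t\in D\},
\]
where $D\subset T$ is finite. We recall the next result for comparison only.

\begin{theo}[{\cite[Theorem 1]{CHPT}; see also \cite[Theorem 4]{CKLPT}}]\label{Th_known}
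Under the Slater condition, the following are equivalent:

(i) $\cS$ is calm at $((\bar c,\bar b),\bar x)$;

(ii) $\cS_{\bar c}$ is calm at $(\bar b,\bar x)$;

(iii) there is $M\ge0$ such that $d(x,Z)\le M[\bar f(x)]_+$ for all $x$ near $\bar x$.
\end{theo}

Without a Slater point, optimal solutions need not satisfy the KKT condition, and we need a substitute. For $\eps>0$, call a constraint $t$ \emph{$\eps$-active} at $x$ if $g_t(x)\ge-\eps$, and put
\[
A^\eps(x):=\cl\cone\{a_t\mid g_t(x)\ge-\eps\}.
\]
Part (i) below is a variant of the perturbation built in the proof of \cite[Theorem 6]{CKLPT}.

\begin{lem}\label{Lem_active}
Let $x,c\in\R^p$ and $\eps>0$.

(i) If $g(x)\le\eps$ and $-c\in A^\eps(x)$, then $x\in\cS(c,b)$ for some $b$ with $\|b-\bar b\|_\infty\le\eps$.

(ii) If $x\in\cS(c,b)$ and $\|b-\bar b\|_\infty<\eps$, then $g(x)<\eps$ and $-c\in A^\eps(x)$. In particular, no $h\in\R^p$ satisfies both $\ip{c}{h}<0$ and $\ip{a_t}{h}\le0$ for all $t$ that are $\eps$-active at $x$.
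\end{lem}

\begin{proof}
(i) The function $b_t:=\bar b_t+\max\{g_t(x),-\eps\}$ is continuous and $\|b-\bar b\|_\infty\le\eps$. We have $\ip{a_t}{x}\le b_t$, with equality for the $\eps$-active indices. Hence $x\in\cF(b)$, and the normal cone to $\cF(b)$ at $x$ contains $A^\eps(x)$.

(ii) Feasibility gives $g(x)<\eps$. If $t$ is not $\eps$-active, then $b_t-\ip{a_t}{x}>\eps-\|b-\bar b\|_\infty>0$. The $a_t$ are bounded, so a vector $h$ as in the statement would give $x+\tau h\in\cF(b)$ for small $\tau>0$, contradicting the optimality of $x$. The separation theorem now yields $-c\in A^\eps(x)$.
\end{proof}

\section{Lower bound on the gap between the moduli}

The first construction attaches a sequence of small spikes to a convex body. The following lemma selects their tips $y_n$. In this section $\Sph$ is the Euclidean unit sphere of $\R^k$, and distances in $\R^k$ are Euclidean.

\begin{lem}\label{Lem_spikes}
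Let $Q\subset\R^k$ be a compact convex set with nonempty interior which is not polyhedral at $0\in Q$. Let $\sigma$ be its support function and let $N\ge2$. There exist $u\in\Sph$ with $\sigma(u)=0$, points $y_n\to0$ with $\delta_n:=d(y_n,Q)>0$, and vectors $u_n,h_n\in\R^k$ such that, with
\[
\psi_n(v):=\ip{v}{y_n}-\sigma(v),\qquad C_n:=\{v\in\Sph\mid\psi_n(v)\ge0\},
\]
the following hold for all $n\in\N$:

(a) $\ip{v}{u}\ge1/2$ for $v\in C_n$, and $\max_{v\in C_m}|v-u|\to0$ as $m\to\infty$;

(b) if $v\in C_n$ and $v'\in\{u\}\cup\bigcup_{m\ne n}C_m$, then $\psi_n(v')<0$ and $\psi_n(v+v')<0$;

(c) $u_n\in C_n$, $\ip{u}{h_n}>0$, $\ip{v}{h_n}\le0$ for $v\in C_n$, and $\ip{u_m}{h_n}\ge0$ for $m\ge n$;

(d) $\delta_n\le1$ and $\delta_{n+1}\le\delta_n/(4N^2)$.
\end{lem}

\begin{proof}
Call a point of $\bd Q$ smooth if $Q$ has a unique outer unit normal there. Smooth points are dense in $\bd Q$, because the gauge of $Q$ with respect to an interior point is differentiable on a dense set \cite[Theorem 25.5]{Rock}.

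We claim that the smooth points in any open ball $W$ centered at $0$ have infinitely many different normals. Otherwise, the corresponding supporting half-spaces define a polyhedron $\Pi\supset Q$, and $W\cap\bd Q\subset\bd\Pi$ by density. The connected set $W\cap\inte\Pi$ then meets $\inte Q$ and misses $\bd Q$, so it lies in $Q$. It follows that $W\cap\Pi=W\cap Q$, contrary to the hypothesis.

We may therefore choose smooth points $\xi_n\to0$ whose normals $v_n$ are pairwise distinct and converge to some $u\in\Sph$, with angles $0<\angle(v_n,u)\le1/2$. Then $\sigma(u)=\lim\ip{v_n}{\xi_n}=0$. Let $10r_n>0$ be the angular distance from $v_n$ to $\{u\}\cup\{v_m\mid m\ne n\}$, and set
\[
O_n:=\{v\in\Sph\mid\angle(v,v_n)<r_n\}.
\]
As $\xi_n$ is smooth, $\sigma(v)-\ip{v}{\xi_n}$ has a positive minimum on $\Sph\setminus O_n$. Take $\delta_n\in(0,1/n]$ smaller than this minimum and put $y_n:=\xi_n+\delta_nv_n$. Then $d(y_n,Q)=\psi_n(v_n)=\delta_n$ and $C_n\subset O_n$. Since $r_n\le\angle(v_n,u)/10$, we obtain (a).

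Let $v,v'$ be as in (b). If $v'\in C_m$, then
\[
\angle(v',v_n)\ge\angle(v_m,v_n)-r_m\ge\tfrac9{10}\angle(v_m,v_n)\ge9r_n,
\]
and the same bound holds for $v'=u$. Thus $8r_n\le\angle(v,v')<\pi$. The vector $v+v'$ makes an angle of at least $4r_n$ with $v$, and hence of at least $3r_n$ with $v_n$. So neither $v'$ nor the direction of $v+v'$ belongs to $O_n$, which proves (b).

Since $\psi_n(v_n)>0>\psi_n(u)$, there is a unit vector $u_n=\alpha v_n+\beta u$ with $\alpha,\beta>0$ and $\psi_n(u_n)=0$. Choose $\zeta_n\in Q$ with $\ip{u_n}{\zeta_n}=\sigma(u_n)$, and let $h_n:=\zeta_n-y_n$. Then $\ip{v}{h_n}\le-\psi_n(v)$ for all $v$, with equality at $v=u_n$. In particular $\ip{v}{h_n}\le0$ on $C_n$, $\ip{v_n}{h_n}<0$ and $\ip{u_n}{h_n}=0$. The last two relations force $\ip{u}{h_n}>0$. Because $u_m\to u$ and $\delta_m\to0$, a sufficiently sparse subsequence satisfies the last inequality in (c) as well as (d). The other properties pass to subsequences.
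\end{proof}

\begin{theo}\label{Th_gap}
Let $\R^p$ carry any norm. Let $Z\subset\R^p$ be a compact convex set with empty interior which is not polyhedral at $\bar x\in Z$, and let $\Lambda>0$. There is a program \eqref{P}, with a compact metric index set and nominal optimal set $Z$, such that
\[
d(x,Z)\le\|b-\bar b\|_\infty\quad\text{for all }(b,x)\in\gph\cS_{\bar c},
\]
whereas $\kc\ge\Lambda$.
\end{theo}

\begin{proof}
After a rigid motion, $\bar x=0$ and $Z=Q\times\{0\}\times\{0\}$ in coordinates $x=(y,z,w)\in\R^k\times\R\times\R^{p-k-1}$, where $Q$ is as in Lemma~\ref{Lem_spikes}. The variable $w$ is absent if $k=p-1$. We use the Euclidean norm until Step 4.

\emph{Step 1: the program.} Fix $N\ge2$, apply Lemma~\ref{Lem_spikes}, and define
\begin{gather*}
\eps_n:=\delta_n/N^2,\qquad q_n:=u_n+\eps_nu,\qquad R:=2+\max_{y\in Q}|y|,\\
V:=\{v\in\Sph\mid\psi_n(v)\le0\text{ for all }n\}.
\end{gather*}
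The nominal problem is to minimize $z$ subject to
\[
\begin{array}{lll}
(\mathrm A) & z\le0,\quad -N^2z\le0,\quad \ip{e}{w}\le0, & e\in\R^{p-k-1},\ |e|=1,\\[2pt]
(\mathrm B) & \ip{v}{y}-N^2z\le\sigma(v), & v\in\Sph,\\[2pt]
(\mathrm C) & \ip{v}{y}-Nz\le\sigma(v), & v\in V,\\[2pt]
(\mathrm D_n) & \ip{v}{y}-z\le\ip{v}{y_n}, & v\in C_n,\ n\in\N,\\[2pt]
(\mathrm E_n) & -\dfrac{\eps_n}{8R}\ip{q_n}{y}\le\dfrac{\eps_n}{2}, & n\in\N,
\end{array}
\]
and to the limiting constraints $(\mathrm D_\infty)$: $\ip{u}{y}-z\le0$, and $(\mathrm E_\infty)$: $0\le0$. Let $T\subset\R^{p+1}$ be the set of coefficient vectors of these inequalities, right-hand sides included. It is compact by (a), since $y_n\to0$ and $\eps_n\to0$. The functions $a_t$ and $\bar b_t$ are coordinate projections, so they are continuous.

As $|q_n|\le2$, we have
\begin{equation}\label{resE}
\text{the residual of }(\mathrm E_n)\text{ lies in }[-3\eps_n/4,\,-\eps_n/4]\text{ whenever }|y|\le R.
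\end{equation}
The constraints (A) and (B) describe $Z$, and all the others hold on $Z$. Thus $Z$ is both the feasible set and the optimal set.

\emph{Step 2: canonical perturbations.} Consider $x^n:=(y_n,\eps_n,0)\to\bar x$. At this point the residuals in (A) are at most $\eps_n$. Those in (B) equal $\psi_n(v)-\delta_n\le0$, and those in (C) are negative. The residuals in $(\mathrm D_n)$ equal $-\eps_n$. Those in $(\mathrm D_m)$ for $m\ne n$, including $m=\infty$, are negative by (b). Together with \eqref{resE}, this shows that $g(x^n)\le\eps_n$ and that $(\mathrm D_n)$ and $(\mathrm E_n)$ are $\eps_n$-active. Hence, for $c^n:=(\eps_nu,1,0)$,
\[
-c^n=(u_n,-1,0)+(-q_n,0,0)\in A^{\eps_n}(x^n).
\]
By Lemma~\ref{Lem_active}(i), $x^n\in\cS(c^n,b^n)$ for some $b^n$, and
\begin{equation}\label{lowerN}
|c^n-\bar c|=\eps_n,\qquad\|b^n-\bar b\|_\infty\le\eps_n,\qquad d(x^n,Z)\ge\delta_n=N^2\eps_n.
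\end{equation}

\emph{Step 3: right-hand side perturbations.} We prove that
\begin{equation}\label{upperN}
d(x,Z)\le(5N+2)\|b-\bar b\|_\infty\quad\text{for all }(b,x)\in\gph\cS_{\bar c}.
\end{equation}
Let $x=(y,z,w)\in\cS_{\bar c}(b)$ and $\eps>\|b-\bar b\|_\infty$. All residuals at $x$ are less than $\eps$, so $|z|\le\eps$ and $|w|\le\eps$. It suffices to show that $\Delta:=d(y,Q)\le5N\eps$. Suppose that $\Delta>5N\eps$. We shall locate the $\eps$-active constraints and then exhibit a direction forbidden by Lemma~\ref{Lem_active}(ii).

The function $\varphi(v):=\ip{v}{y}-\sigma(v)$ is concave and positively homogeneous, and $\varphi(v^*)=\Delta$ for some $v^*\in\Sph$. From (B) we get $N^2z\ge\Delta-\eps>4N\eps$, so
\begin{equation}\label{zlarge}
N^2z\ge Nz>4\eps.
\end{equation}
From (C) we get $\varphi\le(N+1)\eps<\Delta$ on $V$. Hence $v^*\notin V$, and we can fix $n$ with $\psi_n(v^*)>0$. By $(\mathrm D_n)$ and homogeneity,
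\begin{equation}\label{incap}
\varphi(v)\le\psi_n(v)+2\eps\quad\text{if }|v|\le1\text{ and }\psi_n(v)\ge0.
\end{equation}
Taking $v=v^*$ gives $10\eps<\Delta\le\delta_n+2\eps$. Therefore $8\eps<\delta_n$, $\Delta\le2$ and $|y|\le R$. For $m<n$, property (d) yields $\eps<\delta_n\le\eps_m/4$. By \eqref{resE}, no $(\mathrm E_m)$ with $m<n$ is $\eps$-active.

Next we observe that
\begin{equation}\label{outcap}
\varphi(v)\le2\eps\quad\text{if }|v|\le1\text{ and }\psi_n(v)<0.
\end{equation}
Indeed, $\psi_n$ vanishes at some point $\tilde v$ of the segment $[v^*,v]$. Concavity and \eqref{incap} give $\min\{\Delta,\varphi(v)\}\le\varphi(\tilde v)\le2\eps$, while $\Delta>2\eps$. By \eqref{zlarge} and \eqref{outcap}, the constraints in (B) and (C) with $v\notin C_n$ are not $\eps$-active, and neither is $-N^2z\le0$.

Finally, let $v'$ index a constraint in $(\mathrm D_m)$ with $m\ne n$, where $v'=u$ if $m=\infty$. By (b), we may apply \eqref{outcap} to $(v^*+v')/2$, obtaining
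\[
\tfrac12\bigl(\Delta+\varphi(v')\bigr)\le\varphi\bigl(\tfrac12(v^*+v')\bigr)\le2\eps.
\]
Thus $\varphi(v')<-6\eps$. The residual of this constraint is at most $\varphi(v')-z$, so it is not $\eps$-active.

Consequently, every $\eps$-active constraint is one of the following: $z\le0$; some $(\mathrm E_m)$ with $n\le m\le\infty$; or a constraint with normal $(v,-\beta,0)$, where $v\in C_n$ and $\beta\in\{1,N,N^2\}$. For $\tau>0$, let
\[
h:=\Bigl(h_n-\tau u,\ -\frac{\tau}{2N^2},\ 0\Bigr).
\]
By (a) and (c), $\ip{(v,-\beta,0)}{h}\le-\tau/2+\beta\tau/(2N^2)\le0$ for these normals. By (c), the numbers $\ip{q_m}{h_n}$, $m\ge n$, are positive and converge to $\ip{u}{h_n}>0$. So their infimum is positive, and for small $\tau$ we have $\ip{q_m}{h_n-\tau u}\ge0$ for all $m\ge n$. Hence $\ip{a_t}{h}\le0$ for every $\eps$-active $t$, while $\ip{\bar c}{h}<0$. This contradicts Lemma~\ref{Lem_active}(ii) and proves \eqref{upperN}.

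\emph{Step 4: scaling.} Choose $\gamma\ge1$, independent of $N$, with $\gamma^{-1}|\cdot|\le\|\cdot\|\le\gamma|\cdot|$. The same bounds hold for $\|\cdot\|_*$. Multiply all constraints by $\gamma(5N+2)$. Then \eqref{upperN} becomes the first assertion of the theorem, and \eqref{lowerN} gives
\[
\kc\ge\frac{N^2}{\gamma^2(5N+2)},
\]
which exceeds $\Lambda$ for large $N$.
\end{proof}

\section{Loss of calmness}

In Theorem~\ref{Th_gap} the modulus $\kc$ is large but finite, as Theorem~\ref{Th_calm}(b) will show. We now construct a program in which it is infinite.

Let $\eta:[0,1]\to[0,1]$ be continuous, with $\eta(0)=0$ and $\eta(t)>0$ for $t>0$. Write $v_t:=(\cos t,\sin t)$ and $x=(y,z,w)\in\R^2\times\R\times\R$, and use the Euclidean norm. The nominal problem is
\begin{equation}\label{P4}
\begin{array}{lll}
\text{minimize} & z &\\[2pt]
\text{subject to} & \ip{v_t}{y}-z\le1, & t\in[-\pi,\pi],\\[2pt]
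& \eta(t)\bigl(\tfrac12z-\ip{v_t}{y}-\eta(t)w\bigr)\le\eta(t), & t\in[0,1],\\[2pt]
& y_1\le1,\quad -z\le0,\quad -w\le0. &
\end{array}
\end{equation}
Its index set is the disjoint union of two intervals and three points. Its optimal set is the half-cylinder
\[
Z=\{(y,0,w)\mid|y|\le1,\ w\ge0\},
\]
and we take $\bar x:=(v_0,0,0)$. By a \emph{rate} we mean a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\downarrow0$.

\begin{theo}\label{Th_loss}
For problem \eqref{P4} the following hold.

(i) $d(x,Z)\le10\|b-\bar b\|_\infty$ for all $(b,x)\in\gph\cS_{\bar c}$.

(ii) For $t\in(0,1]$, the point $x(t):=(v_t/\cos t,\ 1/\cos t-1,\ 0)$ satisfies $d(x(t),Z)\ge t^2/2$ and belongs to $\cS(c,b)$ for some $(c,b)$ with $\|(c,b)-(\bar c,\bar b)\|\le3\eta(t)$.

(iii) Given any rate $\omega$, one can choose $\eta$ so that, for every $\kappa\ge0$, the inequality
\[
d(x,Z)\le\kappa\,\omega\bigl(\|(c,b)-(\bar c,\bar b)\|\bigr)
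\]
fails at points of $\gph\cS$ arbitrarily close to $((\bar c,\bar b),\bar x)$.
\end{theo}

\begin{proof}
(i) Let $x=(y,z,w)\in\cS_{\bar c}(b)$ and $\eps>\|b-\bar b\|_\infty$. We claim that $z\le6\eps$. Suppose not. For $M>0$ put
\[
h=(h_y,h_z,h_w):=\bigl((1-\eps)v_0-y,\ 2\eps-z,\ M\bigr),
\]
so that $\ip{\bar c}{h}=h_z<0$. If a constraint of the first family is $\eps$-active, then $\ip{v_t}{y}-z\ge1-\eps$, whence
\[
\ip{v_t}{h_y}-h_z\le|1-\eps|-(1-\eps)-2\eps\le0.
\]
If $y_1\le1$ is $\eps$-active, then $\ip{v_0}{h_y}=1-\eps-y_1\le0$. The constraint $-z\le0$ is not $\eps$-active, and $-h_w\le0$.

For the second family, consider the continuous function $\chi(t):=\frac12h_z-\ip{v_t}{h_y}$, which does not depend on $M$. Since $y_1\le1+\eps$,
\[
\chi(0)=2\eps-\tfrac12z+y_1-1\le3\eps-\tfrac12z<0.
\]
So $\eta$ is bounded away from zero on the compact set $\{t\in[0,1]\mid\chi(t)\ge0\}$. For large $M$ we thus have $\chi(t)-\eta(t)M\le0$ on $[0,1]$, and every normal in the second family has a nonpositive product with $h$. This contradicts Lemma~\ref{Lem_active}(ii) and proves the claim.

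Feasibility now gives $|z|\le6\eps$, $|y|\le1+7\eps$ and $w\ge-\eps$. Hence $d(x,Z)\le\sqrt{86}\,\eps\le10\eps$.

(ii) Write $x(t)=(y,z,0)$. Then $t^2/2\le z\le1$, which gives the bound on the distance. We have $y_1=1$, $|y|=1+z$, and $\ip{v_s}{y}>0$ for $s\in[0,1]$. So $x(t)$ is feasible for the nominal problem. The constraint with index $t$ in the first family has residual $0$. The one with index $t$ in the second family has residual $-\eta(t)(2+z/2)\ge-3\eta(t)$. Therefore, for $c:=(0,1,2\eta(t))$,
\[
-\tfrac12c=(v_t,-1,0)+\bigl(-v_t,\tfrac12,-\eta(t)\bigr)\in A^{3\eta(t)}(x(t)).
\]
Since $|c-\bar c|=2\eta(t)$, Lemma~\ref{Lem_active}(i) gives the assertion.

(iii) Choose $r_n\downarrow0$ in $(0,1]$ with $\omega(3r_n)\le(n+1)^{-3}$. Let $\eta(1/n):=r_n$, and let $\eta$ be affine between these nodes. Then $\omega(3\eta(t))\le t^3$ on $(0,1]$. The result follows from (ii), as $x(t)\to\bar x$ when $t\downarrow0$.
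\end{proof}

\begin{rem}
For $\eta(t)=t^3$ the data are analytic on each interval, and $\kr\le10<\kc=\infty$. For $\eta(t)=e^{-1/t}$ they are of class $C^\infty$, and $\cS$ is not H\"older calm of any positive order. In the terminology of \cite{CCP}, part (i) says that $\cS_{\bar c}$ is Hoffman stable at $\bar b$. The feasible set of \eqref{P4} has nonempty interior, and the KKT condition holds throughout $Z$. Adding the constraints $z\le1$ and $w\le1$, which are inactive at $\bar x$, makes the feasible set compact and preserves all the local conclusions.
\end{rem}

\section{Upper bounds on the calmness modulus}

We now determine what a counterexample cannot look like. Throughout this section we assume that $\cS_{\bar c}$ is calm at $(\bar b,\bar x)$. For each $\kappa>\kr$ there is then an open set $U\ni\bar x$ such that
\begin{equation}\label{calm}
d(x,Z)\le\kappa\|b-\bar b\|_\infty\quad\text{for all }b\text{ and all }x\in\cS_{\bar c}(b)\cap U.
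\end{equation}
Indeed, if the estimate holds for $\|b-\bar b\|_\infty\le r$, it suffices to shrink $U$ into the ball of radius $\kappa r$ around $\bar x$. Below, $\kappa>0$ and the open set $U\ni\bar x$ are any pair satisfying \eqref{calm}.

\subsection{Equality of the moduli}

Call a finite family $D=\{t_1,\dots,t_m\}\subset T$ an \emph{asymptotic KKT set} if there are $t_i^n\in T$ and $\lambda_i^n\ge0$ such that
\begin{equation}\label{asym}
(a_{t_i^n},\bar b_{t_i^n})\to(a_{t_i},\bar b_{t_i})\quad(i=1,\dots,m),\qquad\sum_{i=1}^m\lambda_i^na_{t_i^n}\to-\bar c.
\end{equation}
Repetitions are allowed, and the multipliers may be unbounded. Every finite $D$ with $-\bar c\in\cone\{a_t\mid t\in D\}$ is of this kind. The next lemma adapts the compactness argument of \cite{CHPT} and \cite[Lemma 10]{CKLPT}, where the Slater condition keeps the multipliers bounded.

\begin{lem}\label{Lem_asym}
(i) If $D$ is an asymptotic KKT set, then $d(x,Z)\le\kappa f_D(x)$ for all $x\in U$.

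(ii) Suppose that $\bar c\ne0$ and
\begin{equation}\label{seq}
x^n\in\cS(c^n,b^n),\quad x^n\to x^*\in U,\quad c^n\to\bar c,\quad\|b^n-\bar b\|_\infty<\eps_n\to0.
\end{equation}
Along a subsequence, \eqref{asym} holds for some $D$ and some indices $t_i^n$ that are $\eps_n$-active at $x^n$. Moreover, $g_t(x^*)=0$ for $t\in D$, and $x^*\in Z$.
\end{lem}

\begin{proof}
(i) Let $\eps>f_D(x)$. Then $g(x)<\eps$, and all $t_i^n$ are $\eps$-active at $x$ for large $n$. Hence $-\bar c\in A^\eps(x)$. Lemma~\ref{Lem_active}(i) and \eqref{calm} give $d(x,Z)\le\kappa\eps$.

(ii) For large $n$ we have $0\ne-c^n\in A^{\eps_n}(x^n)$. By Carath\'eodory's theorem, $-c^n$ is within $1/n$ of a nonnegative combination of $p$ vectors $a_{t_i^n}$ with $\eps_n$-active indices. The set $\{(a_t,\bar b_t)\mid t\in T\}$ is compact, so \eqref{asym} holds along a subsequence. In the limit, $g(x^*)\le0\le g_{t_i}(x^*)$. Thus $f_D(x^*)=0$, and (i) gives $x^*\in Z$.
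\end{proof}

The following estimate requires no rate of convergence of $c^n$. This will matter in Subsection 5.2.

\begin{prop}\label{Prop_seq}
Let $\bar c\ne0$ and assume \eqref{seq}. Then $\limsup_n d(x^n,Z)/\eps_n\le\kappa$ in each of these cases:

(a) $Z$ is polyhedral at $x^*$;

(b) $\dim Z=p-1$ and $a_t\ne0$ for all $t\in T$;

(c) the Slater condition holds.
\end{prop}

\begin{proof}
Otherwise we may assume that $\delta_n:=d(x^n,Z)\ge\kappa'\eps_n$ for some $\kappa'>\kappa$. Take $D$ and $t_i^n$ from Lemma~\ref{Lem_asym}(ii), and note that $\delta_n\to0$. It suffices to find an asymptotic KKT set $D'\subset D$ and, along a subsequence, points $z^n$ with
\begin{equation}\label{anchor}
z^n\in Z,\qquad\|x^n-z^n\|=O(\delta_n),\qquad g_t(z^n)=0\quad(t\in D').
\end{equation}
Indeed, for $t_i\in D'$ we then have
\[
g_{t_i}(x^n)=\ip{a_{t_i}}{x^n-z^n}=g_{t_i^n}(x^n)-g_{t_i^n}(z^n)+o(\delta_n)\ge-\eps_n+o(\delta_n).
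\]
Since $g(x^n)<\eps_n$, Lemma~\ref{Lem_asym}(i) yields $\delta_n\le\kappa f_{D'}(x^n)\le\kappa\eps_n+o(\delta_n)$, a contradiction.

\emph{Case (a).} Near $x^*$, the set $Z$ agrees with $\Pi=x^*+K$ for a polyhedral cone $K$. Consider the nonempty faces $G$ of $\Pi$ for which $d(x^n,G)/\delta_n$ has a bounded subsequence; $\Pi$ is one of them. Choose a minimal such $G$, pass to the corresponding subsequence, and let $z^n$ be a point of $G$ nearest to $x^n$. Then $x^*\in G$, $z^n\to x^*$, and $z^n\in Z$ for large $n$.

By minimality, $d(z^n,G')/\delta_n\to\infty$ for each of the finitely many nonempty proper faces $G'$ of $G$. Let $L$ be the linear span of $G-x^*$. There are thus radii $r_n\to0$ with $r_n/\delta_n\to\infty$ such that, for large $n$, $z^n+h\in Z$ whenever $h\in L$ and $\|h\|\le r_n$. For all these $h$,
\[
\ip{a_{t_i^n}}{h}\le-g_{t_i^n}(z^n)\le\eps_n+O(\delta_n)=O(\delta_n).
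\]
Dividing by $r_n$ and passing to the limit shows that $a_{t_i}\perp L$. Hence $g_{t_i}(z^n)=g_{t_i}(x^*)=0$, and \eqref{anchor} holds with $D'=D$.

\emph{Cases (b) and (c).} We first show that $-\bar c\in\cone\{a_t\mid t\in D\}$. If $0\notin\co\{a_t\mid t\in D\}$, the multipliers in \eqref{asym} are bounded, and we pass to the limit. Otherwise there is a convex combination $\sum_{t\in D}\mu_ta_t=0$. Then $\sum_{t\in D}\mu_tg_t\equiv0$, which is impossible in case (c). In case (b) it shows that each $g_t$ with $\mu_t>0$ vanishes on $Z$. The corresponding $a_t$ are orthogonal to $Z-x^*$, so they are nonzero multiples of $\bar c$. Since $\sum\mu_ta_t=0$, one of them is a negative multiple, as required.

Write $-\bar c=\sum_{t\in D'}\lambda_ta_t$ with $D'\subset D$ and all $\lambda_t>0$. For $x\in Z$ we have $\sum_{t\in D'}\lambda_tg_t(x)=-\ip{\bar c}{x-x^*}=0$. So $g_t$ vanishes on $Z$ for $t\in D'$, and points of $Z$ nearest to $x^n$ satisfy \eqref{anchor}.
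\end{proof}

\begin{theo}\label{Th_equal}
We have $\kc=\kr$ if $\bar c=0$, and in particular if $\inte Z\ne\emptyset$. The same holds under any of the conditions (a), (b), (c) of Proposition~\ref{Prop_seq}, with $x^*=\bar x$.
\end{theo}

\begin{proof}
If $\bar c=0$, then $\cS(c,b)\subset\cF(b)=\cS_{\bar c}(b)$ and the result is immediate. Otherwise, take any sequence $((c^n,b^n),x^n)\to((\bar c,\bar b),\bar x)$ in $\gph\cS$ with $(c^n,b^n)\ne(\bar c,\bar b)$. Apply Proposition~\ref{Prop_seq} with $\eps_n:=(1+1/n)\|(c^n,b^n)-(\bar c,\bar b)\|$. This gives $\kc\le\kappa$ for every $\kappa>\kr$.
\end{proof}

The equality is of course also true when $\kr=\infty$.

\subsection{Finiteness of the modulus}

One implication of Theorem~\ref{Th_known} needs no constraint qualification.

\begin{theo}\label{Th_level}
If $\cS_{\bar c}$ is calm at $(\bar b,\bar x)$, then the KKT condition holds at $\bar x$, and there is $M\ge0$ such that $d(x,Z)\le M[\bar f(x)]_+$ for all $x\in U$.
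\end{theo}

\begin{proof}
If $\bar c=0$, apply Lemma~\ref{Lem_asym}(i) with $D=\emptyset$. Let $\bar c\ne0$, and choose $x^*\in U$ in the relative interior of $Z$. Then $Z$ is polyhedral at $x^*$. Put
\begin{equation}\label{Phi}
\Phi(x):=\ip{\bar c}{x-x^*}+\tfrac12|x-x^*|^2,
\end{equation}
and let $x^n$ minimize $\Phi$ on $\cF(\bar b+1/n)$. Since $\Phi(x^n)\le0$, the sequence is bounded. Its cluster points $x$ lie in $\cF(\bar b)$ and satisfy $\frac12|x-x^*|^2\le\Phi(x)\le0$. Hence $x^n\to x^*$. First-order optimality gives $x^n\in\cS(\bar c+x^n-x^*,\bar b+1/n)$. By Proposition~\ref{Prop_seq}(a) with $\eps_n=2/n$, there is $M_0\ge0$ such that
\[
\Phi(x^n)\ge-\|\bar c\|_*\,d(x^n,Z)\ge-M_0/n\quad\text{for all }n.
\]
If $1/(n+1)<g(x)\le1/n$, it follows that $\Phi(x)\ge-M_0/n\ge-2M_0g(x)$. If $g(x)\le0$, then $\Phi(x)\ge0$. So $x^*$ is a local minimizer of the convex function $\Phi+2M_0[g]_+$.

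The subdifferential of $[g]_+$ at $x^*$ is $\co(\{0\}\cup\{a_t\mid g_t(x^*)=0\})$; see \cite[Theorem 2.4.18]{Zal}. Hence $-\bar c=\sum_{t\in D}\lambda_ta_t$ for a finite set $D$, with $\lambda_t>0$ and $g_t(x^*)=0$ for $t\in D$. Consequently,
\[
\ip{\bar c}{x-\bar x}=-\sum_{t\in D}\lambda_tg_t(x)\quad\text{for all }x\in\R^p.
\]
Taking $x=\bar x$ shows that $g_t(\bar x)=0$ for $t\in D$, which is the KKT condition. For arbitrary $x$ and $t\in D$, the same identity gives
\[
-\lambda_tg_t(x)\le\Bigl(1+\sum_{s\in D}\lambda_s\Bigr)[\bar f(x)]_+.
\]
Thus $f_D$ is bounded by a multiple of $[\bar f]_+$, and Lemma~\ref{Lem_asym}(i) completes the proof.
\end{proof}

\begin{theo}\label{Th_calm}
Let $\cS_{\bar c}$ be calm at $(\bar b,\bar x)$. Then $\cS$ is calm at $((\bar c,\bar b),\bar x)$ in each of these cases:

(a) $\dim Z\le2$;

(b) $Z$ is bounded and $\cS_{\bar c}$ is calm at $(\bar b,x)$ for every $x\in Z$.
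\end{theo}

\begin{proof}
By Theorem~\ref{Th_equal} we may assume $\bar c\ne0$. Fix a compact convex set $B\subset U$ with $\bar x\in\inte B$. In case (b), a finite covering of $Z$ allows us to choose $\kappa$, $U$ and $B$ so that $Z\subset\inte B$.

Suppose that $\cS$ is not calm. Then there are $x^n\in\cS(c^n,b^n)\cap B$ with
\[
x^n\to\bar x,\qquad\|(c^n,b^n)-(\bar c,\bar b)\|<\eps_n\to0,\qquad d(x^n,Z)/\eps_n\to\infty.
\]
As $g(x^n)<\eps_n$, Theorem~\ref{Th_level} implies that $\ip{\bar c}{x^n-\bar x}/\eps_n\to\infty$. For $x\in\cF(b^n)\cap B$ we have $\ip{c^n}{x-x^n}\ge0$, and therefore
\[
\|\bar c\|_*\,d(x,Z)\ge\ip{\bar c}{x-\bar x}\ge\ip{\bar c}{x^n-\bar x}-\eps_n\operatorname{diam}B.
\]
It follows that
\begin{equation}\label{far}
\frac1{\eps_n}\min_{x\in\cF(b^n)\cap B}d(x,Z)\to\infty.
\end{equation}

Let $\tilde x^n$ minimize $\ip{\bar c}{\cdot}$ on $\cF(b^n)\cap B$. If $\tilde x^n\in\inte B$, then $\tilde x^n\in\cS_{\bar c}(b^n)$ by convexity. For large $n$ this is excluded by \eqref{calm} and \eqref{far}. So $\tilde x^n\to\tilde x\in\bd B$ along a subsequence. The limit belongs to $\cF(\bar b)$, and $\ip{\bar c}{\tilde x}\le\lim\ip{\bar c}{x^n}=\ip{\bar c}{\bar x}$. Thus $\tilde x\in Z\cap\bd B$, which is a contradiction in case (b).

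In case (a), put $x^*:=(\bar x+\tilde x)/2\in Z\cap\inte B$. The set $Z$ is polyhedral at $x^*$. This is clear if $x^*$ is a relative interior point. If it is not, then $\dim Z=2$, the nondegenerate segment $[\bar x,\tilde x]$ lies in the relative boundary of $Z$, and $Z$ agrees with a half-plane near $x^*$.

Define $\Phi$ by \eqref{Phi}, and let $\hat x^n$ minimize it on $\cF(b^n)$. Then $\Phi(\hat x^n)\le\Phi((x^n+\tilde x^n)/2)\to0$. As in the preceding proof, $\hat x^n\to x^*$ and $\hat x^n\in\cS(\bar c+\hat x^n-x^*,b^n)$. Proposition~\ref{Prop_seq}(a) gives $d(\hat x^n,Z)=O(\eps_n)$, contrary to \eqref{far}.
\end{proof}

\section{Sharpness of the examples}

We first identify the compact optimal sets for which \eqref{conj} is guaranteed.

\begin{cor}\label{Cor_sets}
Let $Z\subset\R^p$ be compact and convex, and let $\bar x\in Z$. The following are equivalent:

(i) $\kc=\kr$ for every program \eqref{P} with nominal optimal set $Z$;

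(ii) there is $M>0$ such that $\kc\le M\kr$ for all these programs;

(iii) $Z$ has nonempty interior or is polyhedral at $\bar x$.
\end{cor}

\begin{proof}
Clearly (i) implies (ii). Theorem~\ref{Th_gap} shows that (ii) implies (iii), and Theorem~\ref{Th_equal} shows that (iii) implies (i).
\end{proof}

Both constructions contain the trivial inequality $0\le0$ as a limit of other constraints. Excluding zero coefficient vectors costs exactly one dimension.

\begin{cor}\label{Cor_dim}
Let $\R^p$ carry any norm.

(i) The equality $\kc=\kr$ holds for all programs \eqref{P} in $\R^p$, at all optimal points, if and only if $p\le2$. Calmness of $\cS_{\bar c}$ always implies calmness of $\cS$ if and only if $p\le3$.

(ii) For programs with $a_t\ne0$ for all $t$, the corresponding conditions are $p\le3$ and $p\le4$. They remain the same if one requires $|a_t|=1$ for all $t$.
\end{cor}

\begin{proof}
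Closed convex sets of dimension at most one are polyhedra. By Theorem~\ref{Th_equal}, the inequality $\kr<\kc$ therefore requires $2\le\dim Z\le p-1$. If no $a_t$ vanishes, it requires $2\le\dim Z\le p-2$. By Theorem~\ref{Th_calm}(a), $\kr<\kc=\infty$ requires in addition $\dim Z\ge3$. This proves the positive assertions.

Theorem~\ref{Th_gap}, applied to a planar disc, gives arbitrarily large ratios in $\R^3$, and Theorem~\ref{Th_loss} gives $\kr<\kc=\infty$ in $\R^4$. A change of norm alters the moduli by factors bounded independently of the program. So it suffices to lift a Euclidean example from $\R^p$ to an example in $\R^{p+1}$ with unit coefficient vectors; the lifting can then be repeated.

Divide $\bar c$ and all constraints by $\rho:=\max\{1,\max_t|a_t|\}$. The moduli become $\rho\kr$ and $\rho\kc$, and now $|a_t|\le1$. Put $\alpha_t:=(1-|a_t|^2)^{1/2}$, and minimize $\ip{\bar c}{x}$ over $(x,s)\in\R^{p+1}$ subject to
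\[
\ip{a_t}{x}+\alpha_ts\le\bar b_t\quad(t\in T),\qquad s\le0,\qquad-s\le0.
\]
The optimal set is $Z\times\{0\}$. If $x$ is optimal for the rescaled problem with parameter $(c,b)$, then $(x,0)$ is optimal for the lifted problem with parameter $((c,0),(b,0,0))$. Conversely, let $(x,s)$ be optimal for the nominal objective and a right-hand side $b'$ at distance $\eps$ from the nominal one. Then $|s|\le\eps$, and $x$ is optimal for the rescaled problem with right-hand side $(b'_t-\alpha_ts)_{t\in T}$, which is within $2\eps$ of $\bar b$. Hence the lifted moduli satisfy
\[
\kc'\ge\rho\kc,\qquad\kr'\le2\rho\kr+1\le\rho(2\kr+1).
\]
Both kinds of counterexample are therefore preserved.
\end{proof}

An elementary example completes the comparison with Theorem~\ref{Th_known}.

\begin{exa}\label{Exa_level}
In $\R$, minimize $x$ subject to $-x\le0$ and $-tx\le t$ for $t\in[0,1]$. Here $Z=\{0\}$ and $\bar f(x)\ge|x|$, so condition (iii) of Theorem~\ref{Th_known} holds. Given $x>0$ and $\eps>0$, the constraints with small $t>0$ are $\eps$-active at $x$, and so $-\bar c=-1\in A^\eps(x)$. By Lemma~\ref{Lem_active}(i), $x\in\cS_{\bar c}(b)$ for parameters $b$ arbitrarily close to $\bar b$. Thus $\kr=\infty$.
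\end{exa}

\section{Concluding remarks}

For finite $T$, the equality $\kc=\kr$ of \cite{CKLPT} needs no constraint qualification. Its semi-infinite counterpart fails in that generality. Corollary~\ref{Cor_sets} shows that it cannot even be replaced by an inequality $\kc\le M\kr$ with $M$ depending on the optimal set and the nominal point.

When the Slater condition is dropped from Theorem~\ref{Th_known}, what remains is
\[
\cS\text{ is calm}\ \Longrightarrow\ \cS_{\bar c}\text{ is calm}\ \Longrightarrow\ \bar f\text{ has a local error bound}.
\]
The second implication is Theorem~\ref{Th_level}. Neither can be reversed, by Theorem~\ref{Th_loss} and Example~\ref{Exa_level}.

\begin{rem}
Theorem~\ref{Th_loss} is optimal in two further respects. First, calmness of $\cS_{\bar c}$ always gives \emph{some} rate for $\cS$. Indeed, if $B\subset U$ is a compact neighborhood of $\bar x$, then
\[
\omega(r):=\sup\{d(x,Z)\mid x\in\cS(c,b)\cap B,\ \|(c,b)-(\bar c,\bar b)\|\le r\}
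\]
tends to zero with $r$, by Lemma~\ref{Lem_asym}(ii), or by Theorem~\ref{Th_equal} if $\bar c=0$. Part (iii) of Theorem~\ref{Th_loss} shows that nothing more can be said about this rate. Second, by Theorem~\ref{Th_calm}(b), the global estimate in part (i) can coexist with $\kc=\infty$ only if the optimal set is unbounded.
\end{rem}

We have not characterized the sets $Z$ for which calmness itself can be lost. Such a set must have dimension at least three and must fail to be polyhedral at $\bar x$. The proof of Theorem~\ref{Th_calm} shows that its relative boundary must also contain a nondegenerate segment starting at $\bar x$. We leave open the problem of finding a necessary and sufficient condition.

\end{document}
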